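# A Short Convergence Proof for Privacy-preserving Federated Primal-dual Learning on Non-convex and Non-smooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** DP-FedPDM is a federated primal-dual method, due to Li, Huang, Wang, Chi and Quek, for non-convex losses with a non-smooth regularizer. Their main theorem bounds its average stationarity gap by an $\mathcal O(1/T)$ term plus terms for the local tolerance, the gradient variance and the privacy noise. We give a short proof in which the objective itself telescopes. One inequality for the server and one for the clients combine into a scalar quadratic inequality, with no auxiliary merit function. The proof covers non-convex regularizers, partial participation and all smoothness constants $L\le\rho/4$, where $\rho$ is the penalty. The printed theorem needs repair: one hypothesis can never hold, and its natural replacement makes the printed inequality false. We prove the repaired theorem and show by examples why the repairs are needed.

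## I. Introduction

In federated learning (FL), $N$ clients train a common model through a parameter server (PS) and keep their data locally. DP-FedPDM [1] saves communication by running local stochastic gradient descent (SGD) on only $K$ clients per round. It adds Gaussian noise to each upload for differential privacy (DP). Its main guarantee [1, Theorem 3] states that, for $2\sqrt5-4\le L\le\rho/4$,

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E[P^t]\le \frac{C_0(\mathcal L^0-\underline f)}{T}+C_1\nu+C_2\phi^2+C_3\sigma^2. \tag{1}
$$

Here $P^t$ is the squared norm of the gradient of the augmented Lagrangian $\mathcal L$ at round $t$, and $\mathcal L^0$ is the initial value of $\mathcal L$. The quantities $\nu$, $\phi^2$ and $\sigma^2$ are the local tolerance, the gradient variance and the noise variance.

The theorem assumes $\underline f=\inf\mathcal L>-\infty$. However, $\mathcal L$ is a non-constant affine function of the dual variables whenever a local model differs from the global one. Hence $\inf\mathcal L=-\infty$ for every problem, and the printed statement is vacuous. We take $\underline f$ to be the infimum of the objective. With that reading, (1) is false as printed (Section V). What we prove is therefore a corrected form of (1), with the same algorithm, stationarity measure and rate, but with different constants and an initial term of order $1/T$.

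### A. Related Work

The proof in [1], like that of FedPD [3], follows Hong, Luo and Razaviyayn [2]. It splits the change of $\mathcal L$ into three block changes and offsets the dual ascent by the primal descent. It then needs a lower bound on $\mathcal L$.

A second line of work uses the Douglas–Rachford merit function [4] or envelope [5]. The simplest earlier argument known to us is that of Themelis and Patrinos [5]. They prove a sufficient decrease of the envelope and, separately, compare it with the objective. This covers the larger range $\rho>2L$, but for exact, noiseless updates of all variables. FedDR [6] extends the approach to inexact, sampled updates with a convex regularizer. Dai, Pan and Yan [7] treat weakly convex regularizers with exact gradients. In both methods the PS keeps information about idle clients, which it does not do in DP-FedPDM. The effect of stale dual variables is studied in [8].

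Our ingredients come from earlier work:

- The use of dual variables as approximate gradients is from [2].
- The view of the server update as a proximal gradient step from the local models appears in [5, Section 3].
- Our server inequality adapts the standard three-point inequality for such steps [9, Lemma 2.3]. Wen, Chen and Pong [10, Lemma 3.1] use it similarly for extrapolated proximal gradient steps.
- Comparing norms of whole trajectories is the small-gain idea used in [11].

All the estimates we need are proved below.

### B. Contributions

- We prove the corrected theorem without tracking $\mathcal L$ or an envelope. The block decomposition, the lower bound on a merit function and the non-expansiveness of the proximal operator are no longer needed.
- The result allows any proper lower semicontinuous regularizer, whereas the proof in [1] uses convexity. It needs no lower bound on $L$ and includes the endpoint $L=\rho/4$.
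- Four examples account for the differences between our statement and (1).

**Synopsis:** Table I collects the notation. Sections II and III recall the problem and the algorithm. Section IV states the theorem, Section V gives the examples, and Section VI concludes. The two appendices contain the whole proof.

**Table I: Notations**

| Notation | Description |
|---|---|
| $[N]$ | The set $\{1,\dots,N\}$ |
| $p,\ q$ | $p=K/N$ and $q=1-p$ |
| $\operatorname{avg}_{\mathcal S}v_k$ | Arithmetic mean of $v_k$ over $k\in\mathcal S$ |
| $\Vert\cdot\Vert$ | Euclidean norm on $\mathbb R^d$ |
| $\mathbb 1_E$ | Indicator of the event $E$ |

## II. Preliminaries

### A. Federated Learning

Client $k$ has a smooth loss $f_k:\mathbb R^d\to\mathbb R$. The regularizer $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. None of these functions needs to be convex. The goal is to minimize

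$$
F(x)=\operatorname{avg}_{[N]}f_k(x)+h(x). \tag{2}
$$

With local models $x_k$ constrained to equal a global model $x_0$, the augmented Lagrangian is

$$
\mathcal L=\operatorname{avg}_{[N]}\Big[f_k(x_k)+\lambda_k^\top(x_0-x_k)+\frac\rho2\|x_0-x_k\|^2\Big]+h(x_0). \tag{3}
$$

Let $\operatorname{prox}(y)$ be the set of minimizers of $h(x)+\frac\rho2\|x-y\|^2$. We write $v\in\partial h(x)$ if $h(x')\ge h(x)+v^\top(x'-x)+o(\|x'-x\|)$ as $x'\to x$. Expanding the square gives

$$
x\in\operatorname{prox}(y)\ \Longrightarrow\ \rho(y-x)\in\partial h(x). \tag{4}
$$

### B. Differential Privacy

Suppose that in round $t$ client $k$ takes $Q_k^t\ge1$ steps of size $\eta^t$, with gradients bounded by $G$. For privacy parameters $\epsilon>0$ and $\delta\in(0,1)$, Li et al. add Gaussian noise whose coordinates have standard deviation

$$
\sigma_{k,t}=\frac{\sqrt{2\ln(1.25/\delta)}}{\epsilon}\cdot4\eta^tG\sum_{r=0}^{Q_k^t-1}|1-\rho\eta^t|^r. \tag{5}
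$$

Since $Q_k^t$ is random, we set $\sigma^2=\mathbb E[\max_{k,t}\sigma_{k,t}^2]$. Theorem 1 holds for arbitrary noise levels, and Corollary 1 specializes it to (5). We make no claim about privacy itself.

## III. The Privacy-preserving Federated Primal-dual Method

DP-FedPDM [1, Algorithm 1] starts from a point $x_0^0$ with $h(x_0^0)<\infty$, local models $x_k^0=x_0^0$, and arbitrary dual variables $\lambda_k^0$. The first active set is $\mathcal S_0=[N]$. Each later set $\mathcal S_t$ is a uniformly random $K$-subset of $[N]$, independent of the past.

**Client side.** Each $k\in\mathcal S_t$ sets $x_k^{t,0}=x_0^t$. For $r=0,1,\dots$, it draws a mini-batch $\mathcal B_k^{t,r}$ and computes

$$
g_k^{t,r}=\nabla f_k(x_k^{t,r};\mathcal B_k^{t,r})-\lambda_k^t+\rho(x_k^{t,r}-x_0^t),\qquad x_k^{t,r+1}=x_k^{t,r}-\eta^tg_k^{t,r}. \tag{6a}
$$

It stops after the first step with $\|g_k^{t,r}\|^2\le\nu$. As in [1], the number of steps $Q_k^t$ is taken to be finite. The client then sets

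$$
x_k^{t+1}=x_k^{t,Q_k^t},\qquad\lambda_k^{t+1}=\lambda_k^t+\rho(x_0^t-x_k^{t+1}). \tag{6b}
$$

Idle clients keep their variables.

**Server side.** The PS averages the noisy uploads and chooses, by any measurable rule,

$$
x_0^{t+1}\in\operatorname{prox}\Big(\operatorname{avg}_{\mathcal S_t}\big[x_k^{t+1}-\lambda_k^{t+1}/\rho+\xi_k^{t+1}\big]\Big). \tag{6c}
$$

Given all earlier computations, the vectors $\xi_k^{t+1}\sim\mathcal N(0,\sigma_{k,t}^2I_d)$ are independent.

## IV. Convergence Analysis for DP-FedPDM

### A. Assumptions

**Assumption 1 (Smoothness and lower bound).** Each $\nabla f_k$ is $L$-Lipschitz, and $\underline f\triangleq\inf F>-\infty$.

Integrating the gradient along a segment gives

$$
|f_k(y)-f_k(x)-\nabla f_k(x)^\top(y-x)|\le\tfrac L2\|y-x\|^2. \tag{7}
$$

For $\rho>L$, it follows that the function minimized in (6c) is coercive, so a minimizer exists.

**Assumption 2 (Variance).** For $k\in\mathcal S_t$ and the last local step $r=Q_k^t-1$,

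$$
\mathbb E\big[\|\nabla f_k(x_k^{t,r};\mathcal B_k^{t,r})-\nabla f_k(x_k^{t,r})\|^2\ \big|\ \mathcal S_t\big]\le\phi^2.
$$

Li et al. state their variance bound for all $t,r$, and their proof applies it at the end of the local loop. We make this use explicit because the index is random (see Example 4).

**Assumption 3 (Bounded gradients).** For all $k$ and $t$, $\|\nabla f_k(x_k^t)\|\le G$ and $\|\nabla f_k(x_0^t)\|\le G$.

This follows by Jensen's inequality from the unbiased, bounded mini-batch gradients that [1] assumes at all local iterates. Indeed, $x_k^t$ is a local iterate, and so is $x_0^t$ whenever $k$ is selected, which has positive probability given the past.

### B. Convergence Analysis

We use the stationarity measure of [1]. Since $h$ is non-smooth, the gradient in $x_0$ is read as a subgradient of least norm:

$$
P^t=\sum_{k=1}^N\Big[\|\nabla_{x_k}\mathcal L\|^2+\|\nabla_{\lambda_k}\mathcal L\|^2\Big]+\operatorname{dist}^2(0,\partial_{x_0}\mathcal L), \tag{8}
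$$

evaluated at $(\{x_k^t\},x_0^t,\{\lambda_k^t\})$. Define

$$
\Delta=\mathcal L^0-\underline f=F(x_0^0)-\underline f,\qquad D^2=\operatorname{avg}_{[N]}\|\nabla f_k(x_0^0)-\lambda_k^0\|^2,\qquad\kappa=\max_{t<T}\big(|1-\rho\eta^t|+L\eta^t\big).
$$

For the usual step sizes $\eta^t\le2/(\rho+L)$, we have $\kappa\le1$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $L\le\rho/4$. For all $T\ge1$ and $K\in[N]$,*

$$
\frac1T\sum_{t=1}^{T}\mathbb E[P^t]\le\Gamma\Big[\frac{\rho\Delta+D^2}{T}+\kappa^2\nu+\phi^2+\frac{\rho^2d}{K}\sigma^2+qG^2\Big], \tag{9}
$$

*where $\Gamma=2924\,(41+16\rho^{-2})/p^2$.*

*Proof:* See Appendix A. ∎

The theorem yields a bound in the form (1).

**Corollary 1.** *Under the same hypotheses and the noise levels (5),*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E[P^t]\le\frac{C_0(\mathcal L^0-\underline f)+(1+N\Gamma)P^0}{T}+C_1\nu+C_2\phi^2+C_3\sigma^2, \tag{10}
$$

*where*

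$$
C_0=\Gamma\rho,\qquad C_1=\Gamma\kappa^2,\qquad C_2=\Gamma,\qquad C_3=\Gamma\Big[\frac{\rho^2d}{K}+\frac{q\,\epsilon^2}{32(\eta^0)^2\ln(1.25/\delta)}\Big].
$$

*Proof:* Add $P^0/T$ to (9). By (8), $D^2\le NP^0$. By (5), $\sigma^2\ge32(\eta^0)^2G^2\ln(1.25/\delta)/\epsilon^2$. ∎

**Remark 1 (The idea of the proof).** Suppose that $K=N$, $D=0$, and all updates are exact and noiseless. Then $\lambda_k^t=\nabla f_k(x_k^t)$. Let $A_t$ and $B_t$ be the root mean square distances from the models $x_k^{t+1}$ to $x_0^{t+1}$ and to $x_0^t$, respectively. Comparing these two points in (6c) and using (7) gives

$$
F(x_0^{t+1})+\tfrac{3\rho}8A_t^2\le F(x_0^t)+\tfrac{5\rho}8B_t^2.
$$

With $A_{-1}=0$, the dual update gives $\rho B_t\le L(B_t+A_{t-1})$, so $B_t\le A_{t-1}/3$. Summing over $t$ yields $\sum_tA_t^2\le4\Delta/\rho$. The appendices repeat these two steps with the error terms kept.

**Remark 2 (Communication complexity).** If the last four terms of (9) contribute at most $\zeta/2$, then $T=\lceil2\Gamma(\rho\Delta+D^2)/\zeta\rceil$ rounds give accuracy $\zeta$. This is the $\mathcal O(1/\zeta)$ complexity of [1, Remark 2].

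**Remark 3 (Constants).** We have not optimized $\Gamma$, and it can be much larger than the constants printed in [1]. Those constants cannot be kept on the stated range. Their denominator $\theta_1$ is non-positive both at $L=\rho/4$ and for $2\sqrt5-4\le L<1/2$. For $K=N$, the proof gives the smaller bound $(1+\rho^{-2})\Lambda^2/N+\rho^2d\sigma^2/N$, with $\Lambda$ defined in (A.3).

## V. Examples and Discussions

The proof does not use these examples. In each of them $h=0$, $L=1$, $\rho=8$ and $\underline f=\inf F$. The noise level $\sigma$ can be made arbitrarily small by increasing $\epsilon$. Gradients are exact in Examples 1–3.

**Example 1 (Partial participation).** Let $N=2$, $K=d=1$, $f_1(x)=Gx$, $f_2(x)=-Gx$ and $\lambda_k^0=f_k'$. Every local loop ends at once with $x_k^{t+1}=x_0^t$, and the dual variables never change. For $t\ge1$, the active client has

$$
x_0^{t+1}-x_k^{t+1}=\mp G/\rho+\xi_k^{t+1}.
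$$

Hence $\mathbb E[P^{t+1}]\ge G^2/4$. With fixed constants, the right side of (1) tends to zero as $T\to\infty$ and $\nu,\sigma\to0$. So for $K<N$ one needs either an extra term, as in (9), or a constant that depends on $\epsilon$, as in (10).

**Example 2 (Dimension).** Let $K=N$, $f_k=0$ and $\lambda_k^0=0$, with a constant step size and any $G>0$ in (5). After each round, $\nabla_{x_0}\mathcal L=\rho\operatorname{avg}_{[N]}\xi_k^{t+1}$. Hence $\mathbb E[P^{t+1}]\ge\rho^2d\sigma^2/N$. The printed value $C_3=8\rho$ therefore fails when $\rho d>8N$.

**Example 3 (Initialization and step size).** Let $N=d=1$, $f_1=0$ and $\lambda_1^0=\lambda$. Then $\Delta=0$, while $P^0=2\lambda^2$ is arbitrarily large. So an initial term is needed.

If instead $\lambda^2=\nu$, the first loop ends after one step, and $x_0^1-x_1^1=(\eta^0-1/\rho)\lambda+\xi_1^1$. Thus $\mathbb E[P^1]\ge(\eta^0-1/\rho)^2\nu$, and $C_1$ must grow when the step size is large.

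**Example 4 (The last mini-batch).** Let $N=d=1$, $f_1=\sin$ and $x_0^0=\lambda_1^0=0$. For $m\ge2$, let the mini-batch gradient be $0$ with probability $1/m$ and $\frac m{m-1}\cos x$ otherwise. At each fixed $r$ it is unbiased, with variance at most $1/(m-1)$. For a small constant step size $\eta$, each loop ends almost surely: its iterates are bounded, and a long enough run of nonzero samples passes the test.

Fix $T$, $\nu$ and $m$, and let $\eta\to0$. With probability tending to one, each loop ends no later than its first zero sample. All the variables tend to $0$ in probability, so $P^t\to1$ in probability and $\liminf\mathbb E[P^t]\ge1$. This contradicts (1) and (10) with $\phi^2=1/(m-1)$, once $T,m$ are large and $\nu,\sigma$ are small.

A variance bound at each fixed $r$ is therefore not enough. If such a bound holds conditionally on the past, summing it over the loop gives Assumption 2 with $\phi^2\bar Q$ in place of $\phi^2$, where $\bar Q$ bounds $\mathbb E[Q_k^t\mid\mathcal S_t]$.

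## VI. Conclusions

The convergence of DP-FedPDM follows from two facts. The server performs a proximal gradient step from the local models, and each client step contracts the distance to the global model, up to errors. Together they give the corrected form of [1, Theorem 3] for possibly non-convex regularizers and every $L\le\rho/4$. Under partial participation, the aggregation rule leaves an error that no choice of $T$, $\nu$ or $\sigma$ removes in general.

## Appendix A: Proof of Theorem 1

Write

$$
z^t=x_0^t,\qquad e_k^t=\nabla f_k(x_k^t)-\lambda_k^t,\qquad\bar\xi^{t+1}=\operatorname{avg}_{\mathcal S_t}\xi_k^{t+1}.
$$

After the run, draw for each round an index $i$ uniformly from $\mathcal S_t$ and an index $j$ uniformly from $[N]$. For a random sequence $X^t$, put

$$
[\![X^t]\!]=\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E\|X^t\|^2\Big)^{1/2},
$$

where the expectation includes $i$ and $j$. This is an $L^2$ norm, so the triangle and Cauchy–Schwarz inequalities apply. We use four elementary rules.

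- **(R1)** If the $X_k^t$ are determined before $\mathcal S_t$ is drawn, then $[\![X_i^t]\!]=[\![X_j^t]\!]$ and $[\![\mathbb 1_{j\notin\mathcal S_t}X_j^t]\!]\le\sqrt q\,[\![X_j^t]\!]$. This is because the sampling is uniform and independent of the past.
- **(R2)** Always $[\![\mathbb 1_{j\in\mathcal S_t}X_j^t]\!]\le[\![X_i^t]\!]$, because $|\mathcal S_t|\le N$.
- **(R3)** If every $X_k^0=0$, then $[\![X_j^t]\!]\le[\![X_j^{t+1}]\!]$, by shifting the sum.
- **(R4)** If every $\|v_k\|\le G$, then $\|\operatorname{avg}_{[N]}v_k-\operatorname{avg}_{\mathcal S_t}v_k\|\le2qG$. The two weight vectors differ by at most $2q$ in $\ell_1$ norm.

Set $\omega=\kappa\sqrt\nu+\phi$ and $\tau=\rho\sigma\sqrt{d/K}$. Independence of the noise gives $\rho[\![\bar\xi^{t+1}]\!]\le\tau$. The quantities to be bounded are

$$
a=[\![z^{t+1}-x_i^{t+1}]\!],\qquad b=[\![z^t-x_i^{t+1}]\!],\qquad s=a+b.
$$

Appendix B proves the following three lemmas.

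**Lemma 1 (Residuals).** *We have $[\![e_i^{t+1}]\!]\le\omega$, $[\![e_j^{t+1}]\!]\le\omega$ and $[\![e_i^t]\!]\le\omega+D/\sqrt T$.*

**Lemma 2 (Clients).** *We have $b<\infty$ and*

$$
\rho b\le Ls+2\omega+2G\sqrt q+D/\sqrt T. \tag{A.1}
$$

**Lemma 3 (Server).** *We have $s<\infty$ and*

$$
\frac{\rho-L}2\,s^2\le\frac\Delta T+(\rho b+\omega+\tau+2qG)\,s. \tag{A.2}
$$

*Step 1: the quadratic inequality.* Let $\beta=3\omega+\tau+4G\sqrt q+D/\sqrt T$. Insert (A.1) into (A.2). Since $(\rho-3L)/2\ge\rho/8$, we obtain $\frac\rho8s^2\le\Delta/T+\beta s$. Hence $\rho s\le\sqrt{8\rho\Delta/T}+8\beta$, that is,

$$
\rho s+\beta\le\Lambda\triangleq\sqrt{8\rho\Delta/T}+9\beta. \tag{A.3}
$$

*Step 2: idle clients.* Let $R=[\![z^{t+1}-x_j^{t+1}]\!]$. For $j\notin\mathcal S_t$,

$$
z^{t+1}-x_j^{t+1}=(z^{t+1}-z^t)+(z^t-x_j^t).
$$

Since $[\![z^{t+1}-z^t]\!]\le s$, induction on $t$ shows that $R<\infty$. Splitting according to whether $j\in\mathcal S_t$, rules (R1)–(R3) give $R\le a+s+\sqrt q\,R$. Thus $R\le2s/(1-\sqrt q)\le4s/p$.

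*Step 3: the stationarity measure.* Put $m_k=e_k^{t+1}-\rho(z^{t+1}-x_k^{t+1})$. At iterate $t+1$,

$$
\nabla_{x_k}\mathcal L=m_k/N,\qquad\nabla_{\lambda_k}\mathcal L=(z^{t+1}-x_k^{t+1})/N.
$$

The $k$-th bracket in (3) has $x_0$-gradient $\nabla f_k(x_k^{t+1})-m_k$. By (4) and (6c), $\partial_{x_0}\mathcal L$ therefore contains

$$
v=\rho\bar\xi^{t+1}+\big(\operatorname{avg}_{[N]}-\operatorname{avg}_{\mathcal S_t}\big)\big[\nabla f_k(x_k^{t+1})-m_k\big].
$$

Lemma 1, (R4) and (A.3) give

$$
[\![m_j]\!]\le\omega+\rho R\le\frac{4\Lambda}p,\qquad[\![v]\!]\le\tau+2qG+(\omega+\rho a)+[\![m_j]\!]\le\frac{5\Lambda}p.
$$

Consequently,

$$
\frac1T\sum_{t=1}^T\mathbb E[P^t]\le\frac{[\![m_j]\!]^2+R^2}N+[\![v]\!]^2\le\frac{41+16\rho^{-2}}{p^2}\,\Lambda^2.
$$

Finally,

$$
\Lambda=\sqrt8\sqrt{\rho\Delta/T}+9D/\sqrt T+27\kappa\sqrt\nu+27\phi+9\tau+36G\sqrt q.
$$

The squares of the six coefficients sum to $2924$, so Cauchy–Schwarz gives (9). When $K=N$, we have $R=a$ and $v=\rho\bar\xi^{t+1}$, which gives the bound in Remark 3. ∎

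## Appendix B: Proof of Key Lemmas

Within round $t$, we omit the superscript $t$ and write $+$ for $t+1$.

### A. Proof of Lemma 1

Let $k\in\mathcal S_t$. Let $x'$, $\mathcal B$ and $g$ be the point, the mini-batch and the direction of its last local step. Then $x_k^+=x'-\eta g$ and $\|g\|\le\sqrt\nu$. By (6a) and (6b),

$$
e_k^+=(1-\rho\eta)g+\big[\nabla f_k(x_k^+)-\nabla f_k(x')\big]+\big[\nabla f_k(x')-\nabla f_k(x';\mathcal B)\big].
$$

The first two terms together have norm at most $\kappa\sqrt\nu$. Assumption 2 then gives $\mathbb E[\|e_k^+\|^2\mid\mathcal S_t]\le\omega^2$, which proves the first bound.

An idle client keeps its residual, and $\mathcal S_t$ is independent of that residual. Since $\mathcal S_0=[N]$, induction gives $\mathbb E\|e_k^t\|^2\le\omega^2$ for all $k$ and all $t\ge1$. The other two bounds follow from this, (R1) and the definition of $D$. ∎

### B. Proof of Lemma 2

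Let $c_k=\nabla f_k(z)-\nabla f_k(x_k)$, which vanishes at $t=0$. The dual update (6b) reads

$$
\rho(z-x_i^+)=\lambda_i^+-\lambda_i=\big[\nabla f_i(x_i^+)-\nabla f_i(z)\big]+c_i+e_i-e_i^+.
$$

Assumption 3 and Lemma 1 show that $b<\infty$. The bracket has norm at most $Lb$. By (R1) and (R3),

$$
[\![c_i]\!]=[\![c_j]\!]\le[\![c_j^+]\!]\le La+2G\sqrt q.
$$

The last step uses smoothness and (R2) when $j\in\mathcal S_t$, and $\|c_j^+\|\le2G$ otherwise. Lemma 1 now gives (A.1). ∎

### C. Proof of Lemma 3

Let $A^2=\operatorname{avg}_{\mathcal S_t}\|z^+-x_k^+\|^2$ and $B^2=\operatorname{avg}_{\mathcal S_t}\|z-x_k^+\|^2$. Then $[\![A]\!]=a$, $[\![B]\!]=b$ and $\|z^+-z\|\le A+B$.

Compare the minimizer $z^+$ in (6c) with $z$. Since $\|z-y\|^2-\|z^+-y\|^2$ is affine in $y$,

$$
h(z^+)-h(z)\le\frac\rho2(B^2-A^2)+\big(\rho\bar\xi^+-\operatorname{avg}_{\mathcal S_t}\lambda_k^+\big)^\top(z^+-z). \tag{B.1}
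$$

Put $w_k=x_k^+$ for $k\in\mathcal S_t$, and $w_k=z$ otherwise. Applying (7) twice at $w_k$ gives

$$
f_k(z^+)-f_k(z)\le\nabla f_k(w_k)^\top(z^+-z)+\frac L2\big(\|z^+-w_k\|^2+\|z-w_k\|^2\big). \tag{B.2}
$$

The mean over $[N]$ of the last parenthesis is a convex combination of $A^2+B^2$ and $\|z^+-z\|^2$. It is therefore at most $(A+B)^2$. Averaging (B.2) and adding (B.1) yields

$$
\frac\rho2(A^2-B^2)-\frac L2(A+B)^2\le F(z)-F(z^+)+\|u\|(A+B), \tag{B.3}
$$

where

$$
u=\rho\bar\xi^++\operatorname{avg}_{\mathcal S_t}e_k^++\big(\operatorname{avg}_{[N]}-\operatorname{avg}_{\mathcal S_t}\big)\nabla f_k(w_k).
$$

By Lemma 1 and (R4), $[\![u]\!]\le\tau+\omega+2qG$.

Sum (B.3) over $t$. The values of $F$ telescope to at most $\Delta$. Since $A^2$ has the positive coefficient $(\rho-L)/2$, Young's inequality bounds $\sum_tA^2$ by a constant times $\Delta+\sum_t(B^2+\|u\|^2)$. Thus $a<\infty$. Dividing by $T$ and taking expectations now gives

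$$
\frac\rho2(a^2-b^2)-\frac L2s^2\le\frac\Delta T+[\![u]\!]\,s.
$$

Since $a^2-b^2=s(s-2b)$, this proves (A.2). ∎
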